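# Feature Suppression by Finite Networks in Fisher Contrastive Learning: Sharp Bounds for Population Optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisher Contrastive Learning (FCL) maximizes a Fisher trace with ridge $\lambda$. Under covariance normalization and a spectral gap, its population optimum recovers the leading signal space if the architecture represents that space exactly. We determine how much of this guarantee survives approximation. Consider an invariant binary factor and a binary label with fixed noise. Suppose the label costs one first-layer unit, and width two approximates the signal space with squared error $\epsilon^2$. The label's readout error at the normalized optimum, summed over all widths, has worst-case order $\min\{\epsilon^2/\lambda^2,1/\lambda\}$ once this quantity exceeds a constant. In the extremal examples, the optimal network is independent of the label at every width from two to one below the input dimension. We also construct a single distribution on $\mathbb R^5$ on which unnormalized FCL discards the label at every ridge and every budget of at least five nonzero ReLU weights. For reliable labels and small $\epsilon$, normalized VICReg and large-batch SimCLR at a suitable temperature retain the label in both examples at constant network size. All results concern global optimization of population objectives.

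## 1. Introduction

Pretraining helps a small diagnostic study to the extent that it retains the factors on which the diagnosis depends. Those factors may be less stable under augmentation than others in the same images. With this concern in mind, Wu et al. (2026) proposed Fisher Contrastive Learning and applied it to the diagnosis of acute promyelocytic leukemia.

Their recovery theory treats encoders with a linear head and identity output covariance. Suppose the leading eigenspace of the augmentation operator has spectral gap $\gamma$, and the architecture approximates it with squared error $\epsilon^2<1$. Their Theorem 4.4 and Corollary S5.3 bound the total linear-readout error of a population maximizer by

$$
L\le \frac{(1+2\lambda)^2}{4\lambda^2}\cdot\frac{\epsilon^2}{\gamma}. \tag{1}
$$

They also observe that, under exact realizability, FCL and VICReg (Bardes et al., 2022) select the same normalized signal space.

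For a small ridge, (1) demands a very accurate architecture. We ask whether the factor $\lambda^{-2}$ is necessary for neural networks, and whether a few additional units remove it.

### 1.1. Feature Suppression and Network Size

Chen et al. (2021) and Robinson et al. (2021) documented that easy features can displace useful ones in contrastive learning. Xue et al. (2023) explained such effects through limited embedding dimension and minimum-norm bias. Saunshi et al. (2022) and HaoChen and Ma (2023) showed that the encoder class can determine which features are learned. Many objectives share a spectral target (Dai et al., 2026), although objectives based on different divergences can select different factors (Ray et al., 2026). In our examples the output has room for every informative direction, and the spectral criteria we compare have identical unrestricted optima.

The closest earlier observation comes from supervised discriminant analysis. Dorfer et al. (2016) reported that networks trained on a sum of Fisher eigenvalues tend to increase only the largest one. They changed their objective for this reason, as Stuhlsatz et al. (2012) had done by reweighting. The qualitative mechanism is theirs. We are not aware of an earlier proof that it erases a feature at near-optimal networks over a range of sizes, or of a bound on that range.

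### 1.2. Sharp Limits for Fisher Contrastive Learning

An invariant feature learned with squared error $\rho$ contributes $(2-\rho)/(2\lambda+\rho)$ to the normalized FCL score, if the residual is augmentation noise. When $\rho$ is of order $\lambda$, reducing it by a large multiple of $\lambda^2$ is worth more than acquiring a noisy label. Each new unit can then be spent on rare errors in a feature that is already almost perfectly learned.

We make this precise in three steps. We first bound the error for a cheaply computable eigenfeature summed over all network sizes, for every convex spectral criterion. We then attain that bound within a factor of three using dense networks, which shows that the order $\lambda^{-2}$ in (1) is optimal. Finally, for sparse ReLU networks without output normalization, we give a fixed distribution on which enlarging the network never restores the label.

Section 2 describes the models and architectures, and Section 3 sets notation. Section 4 states the main theorems. Section 5 compares FCL with VICReg and SimCLR, and Section 6 discusses limitations. The supplement contains the proofs.

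## 2. Two-Factor Models and Network Families

### 2.1. An Invariant Factor and a Noisy Label

Start with a base distribution for $X=(t,y)$ under which the blocks $t$ and $y$ are independent. Let $D=D(t)$ and $Y=Y(y)$ be fair signs, called the *dominant factor* and the *label*. Fix a reliability $\mu\in(0,1)$.

The source $U=(D^\circ,Y^\circ)$ is uniform on $\{\pm1\}^2$. To produce a view, flip $Y^\circ$ with probability $(1-\sqrt\mu)/2$. Then draw $X$ from the base distribution, conditioned on $D=D^\circ$ and on $Y$ equal to the resulting sign. Views are independent given $U$, and each has the base distribution as its marginal. We call this a *two-factor model*.

Since $\mathbb E(Y^\circ\mid X)=\sqrt\mu\,Y$, an encoder independent of $Y$ is also independent of $Y^\circ$. No classifier applied to it predicts either sign better than chance.

### 2.2. Dense and Sparse Networks

The *dense family of width $m$* consists of all square-integrable encoders $\psi(MX)$, where $M$ has $m$ rows and $\psi$ is measurable. This covers networks that read the input through $m$ first-layer units, whatever their depth or activation.

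The *sparse family of size $s$* consists of feedforward ReLU networks of any depth with at most $s$ nonzero weights. A unit may read inputs and earlier units. The encoder outputs all hidden units. Biases and the linear head are not counted.

## 3. Preliminaries

### 3.1. Spectral Criteria

For a general source–view pair $(U,X)$, let $Th=\mathbb E\{h(X)\mid U\}$ on the space $L^2_0(P_X)$ of centered square-integrable functions, and put $\mathcal K=T^*T$. We use the spectral condition of Wu et al. (2026).

**Assumption 3.1.** The operator $\mathcal K$ has orthonormal eigenfunctions $\Phi=(\phi_1,\dots,\phi_d)^\top$ with eigenvalues $\mu_1\ge\dots\ge\mu_d>\nu\ge0$. Every $h$ orthogonal to them satisfies $\langle h,\mathcal Kh\rangle\le\nu\|h\|^2$.

In a two-factor model,
$Th=\langle h,D\rangle D^\circ+\sqrt\mu\langle h,Y\rangle Y^\circ+\sqrt\mu\langle h,DY\rangle D^\circ Y^\circ$, so

$$
\langle h,\mathcal Kh\rangle=\langle h,D\rangle^2+\mu\langle h,Y\rangle^2+\mu\langle h,DY\rangle^2. \tag{2}
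$$

For these models we always take $d=3$, $\Phi=(D,Y,DY)^\top$ and $\nu=0$. The eigenvalues are $(1,\mu,\mu)$.

For an output $z$, put $B_z=\operatorname{Cov}\{\mathbb E(z\mid U)\}$ and $W_z=\mathbb E\operatorname{Cov}(z\mid U)$. The population FCL loss is $-\log J_\lambda(z)$, where

$$
J_\lambda(z)=\operatorname{tr}\{(W_z/2+\lambda I)^{-1}(B_z+W_z/2)\}.
$$

Call $z$ *normalized* if it is centered with identity covariance. In that case $W_z=I-B_z$. Writing $\theta_1(z)\ge\dots\ge\theta_d(z)$ for the eigenvalues of $B_z$, we have

$$
J_\lambda(z)=\sum_i g_\lambda\{\theta_i(z)\},\qquad g_\lambda(x)=\frac{1+x}{1+2\lambda-x}.
$$

A *criterion* is any continuous, convex, strictly increasing $g:[0,1]\to\mathbb R$. Its score is $J_g(z)=\sum_i g\{\theta_i(z)\}$. We write $\Delta_g(x)=g(1)-g(1-x)$, which is concave and increasing.

### 3.2. Feature Suppression across Network Sizes

Let $\mathcal H(f)$ be the span of the centered coordinates of $f$, and let $\mathcal E_h(f)$ be the squared distance from $h$ to $\mathcal H(f)$. Put $L(z)=\sum_i\mathcal E_{\phi_i}(z)$. For normalized $z$,

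$$
\theta_i(z)\le\mu_i,\qquad
(\mu_d-\nu)L(z)\le\sum_i\{\mu_i-\theta_i(z)\}\le L(z). \tag{3}
$$

These facts appear in Supplement Section 5 of Wu et al. (2026). The first is the min–max principle. The others follow from $0\le\operatorname{tr}B_z-\sum_i\mu_i\{1-\mathcal E_{\phi_i}(z)\}\le\nu L(z)$.

Let $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ be encoder classes. Let $\mathfrak Z_s$ contain all normalized $d$-dimensional outputs obtained from $\mathcal F_s$ by centering and a linear head. Define

$$
J_s^\star=\sup_{z\in\mathfrak Z_s}J_g(z),\qquad
J^\star=\sum_i g(\mu_i),\qquad
\epsilon_s^2=\inf_{z\in\mathfrak Z_s}L(z).
$$

**Definition 3.2.** An eigenfeature $\phi$ has *cost at most $k$* if, for every $s$ and every $f\in\mathcal F_s$, some $f'\in\mathcal F_{s+k}$ satisfies $\mathcal H(f')\supseteq\mathcal H(f)+\mathbb R\phi$. Its *suppression at size $s$* is

$$
b_s(\phi)=\lim_{\eta\downarrow0}\ \sup\{\mathcal E_\phi(z):z\in\mathfrak Z_s,\ J_g(z)\ge J_s^\star-\eta\}\in[0,1].
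$$

## 4. Feature Suppression by Finite Networks

### 4.1. An Upper Bound across All Sizes

**Theorem 4.1 (Cumulative suppression).** *Suppose Assumption 3.1 holds, $\phi_j$ has cost at most $k$, and $\mathfrak Z_{s_0}$ is nonempty. For every criterion $g$,*

$$
\sum_{s\ge s_0}b_s(\phi_j)
\le k\,\frac{J^\star-J_{s_0}^\star}{g(\mu_j)-g(\nu)}
\le kd\,\frac{\Delta_g(\epsilon_{s_0}^2/d)}{g(\mu_j)-g(\nu)}. \tag{4}
$$

The approximation deficit at one size thus controls the errors at all larger sizes together. In particular, (4) bounds the number of sizes at which the feature is lost entirely. The other eigenfeatures need not be approximable at any size. The proof is in Section S1.

### 4.2. A Matching Lower Bound for Dense Networks

From now on, let $\Gamma=g(\mu)-g(0)$.

**Theorem 4.2 (Suppression up to the input dimension).** *Let $g$ be a criterion, let $\mu\in(0,1)$, and let $n\ge2$ be an integer with $3(n-1)\Gamma\le\Delta_g(1/2)$. Define $q\in(0,1/2]$ by $\Delta_g(q)=3(n-1)\Gamma$. There is a two-factor model on $\mathbb R^{n+1}$ with the following properties for the dense family.*

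*(i) The label has cost at most one, and $\epsilon_2^2\le4q$.*

*(ii) Let $2\le m\le n$. If a normalized output $z=\psi(MX)$ of width $m$ satisfies $J_g(z)>J_m^\star-\Gamma/2$, then $MX$ is independent of $Y$.*

*(iii) We have $n-1\le\sum_{m\ge2}b_m(Y)\le(J^\star-J_2^\star)/\Gamma<3(n-1)$.*

*For $3\le m\le n$, part (ii) also holds when optimization is restricted to fully connected ReLU networks of arbitrary depth whose hidden layers all have width at most $m$.*

The label is removed in the first layer, so discarding the projection head cannot restore it. Part (iii) shows that the first bound in (4) is attained within a factor of three for every criterion, whenever such an $n$ exists. Section S2 proves this theorem and its specialization to FCL.

**Corollary 4.3 (The sharp order for FCL).** *Let $g=g_\lambda$ and $0<\lambda,\epsilon\le1$, and put*

$$
\mathsf N=\frac1\Gamma\min\Big\{\frac{\epsilon^2}{\lambda^2},\frac1\lambda\Big\},
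\qquad
\Gamma=\frac{2\mu(1+\lambda)}{(1+2\lambda)(1+2\lambda-\mu)}\le\frac{2\mu}{1-\mu}.
$$

*Consider the dense family and all two-factor models of reliability $\mu$, in any input dimension, for which $Y$ has cost at most one and $\epsilon_2\le\epsilon$. Over these models,*

$$
\lfloor\mathsf N/27\rfloor\le\sup\sum_{m\ge2}b_m(Y)\le6\mathsf N .
$$

*If $27\Gamma\lambda\le1$, some such model has $\epsilon_2^2\le27\Gamma\lambda^2$, yet every normalized width-two output with score deficit below $\Gamma/2$ has $L\ge1$.*

For fixed $\mu$, the factor $\lambda^{-2}$ in (1) therefore cannot be replaced by $o(\lambda^{-2})$. An approximation error of order $\lambda$ can exclude the label at order $1/\lambda$ consecutive widths.

The two theorems also compare criteria. Let $\mathsf R(g)=\{g(1)-g(0)\}/\Gamma$. With no restriction on $\epsilon_2$, the same supremum lies between $\lfloor\mathsf R(g)/6\rfloor$ and $3\mathsf R(g)$, because $\Delta_g(1/2)\ge\Delta_g(1)/2$.

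| Criterion | $g(x)$ | $\mathsf R(g)$ |
|---|---|---|
| Alignment | $x$ | $1/\mu$ |
| Log-determinant | $-\log(1+2\lambda-x)$ | order $\log(1/\lambda)$ as $\lambda\to0$, for fixed $\mu$ |
| FCL | $g_\lambda(x)$ | $(1+2\lambda-\mu)/(2\mu\lambda)$ |

Convexity gives $\mathsf R(g)\ge1/\mu$, so alignment minimizes this ratio.

### 4.3. Suppression at Every Size on a Fixed Distribution

The preceding example depends on the ridge, and its input dimension grows as the ridge shrinks. The next example is fixed. It also covers the loss in the form that Wu et al. (2026) state for training, which has no covariance constraint.

**Theorem 4.4 (Sparse ReLU networks).** *For every $\mu\in(0,1)$ there is a two-factor model with bounded support in $\mathbb R^5$ for which the sparse family has the following properties.*

*(i) The label has cost at most $7$. Moreover $\epsilon_{14}^2\le(1-\mu)/250$, and $\epsilon_s\to0$.*

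*(ii) Suppose $\lambda>0$, $s\ge5$ and $528\,\lambda s\log_2^4(16s)\le1-\mu$. Every encoder of size at most $s$ that admits a normalized output with $J_\lambda>J_s^\star-4$ is independent of $Y$.*

*(iii) Allow arbitrary linear heads into $\mathbb R^3$. For every $\lambda>0$ and every $s\ge5$, the supremum of $J_\lambda$ at size $s$ is finite. Every encoder of size at most $s$ that admits a head with score deficit below $4$ is independent of $Y$.*

For fixed $\mu$, the range in (ii) is optimal up to a factor of order $\log^4(1/\lambda)$, since Theorem 4.1 permits at most $21/(\lambda\Gamma)$ such sizes. In (iii), rescaling the output cancels the ridge. The label then stays suppressed even though the networks approximate the whole signal space arbitrarily well. The proof is in Section S3.

## 5. Comparison with VICReg and SimCLR

On normalized outputs, minimizing the population VICReg loss amounts to maximizing $\operatorname{tr}B_z$ (Wu et al., 2026, Supplement Section 3).

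For SimCLR (Chen et al., 2020), let $u$ be an affine readout into $\mathbb R^3$, rescaled pointwise to unit length. Let $X'$ be a second view and $X^-$ an independent view. Up to a constant, the large-batch loss at temperature $\tau$ is (Wang and Isola, 2020)

$$
\mathcal L_\tau(u)=-\frac1\tau\mathbb E\{u(X)^\top u(X')\}
+\mathbb E\log\mathbb E\{e^{u(X)^\top u(X^-)/\tau}\mid X\}.
$$

**Proposition 5.1 (Retention by the baselines).** *In a two-factor model, let $\tilde D=\tilde D(t)$ be a sign with $P(\tilde D\ne D)\le q/2\le1/4$. Suppose that $(\tilde D,Y,\tilde DY)$ is an affine readout of an encoder in $\mathcal F_s$. Then $\epsilon_s^2\le4q$, and the following hold.*

*(a) If $z\in\mathfrak Z_s$ maximizes $\operatorname{tr}B_z$ within $\eta$, then $L(z)\le(4q+\eta)/\mu$.*

*(b) If $u$ minimizes $\mathcal L_\tau$ at size $s$ within $\eta$, then the conditional entropy of the label satisfies*

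$$
H\{Y\mid u(X)\}\le\frac4{3\tau}\Big(\frac{1-\mu}2+q\Big)+\log\big(1+q^2+4e^{-4/(3\tau)}\big)+\eta .
$$

The hypothesis holds from width $2$ onward in Theorem 4.2. It holds from size $14$ onward in Theorem 4.4, with $q\le(1-\mu)/1000$. The proof is in Section S4.

For a numerical instance, apply Theorem 4.2 to FCL with $\mu=0.9$, $\lambda=10^{-4}$ and $n=101$. Then $\Gamma\le18$ and $q<2.4\times10^{-4}$. The following statements hold at every width from $2$ to $101$, for sufficiently small optimization error.

| Population objective | Consequence for the label |
|---|---|
| Normalized FCL | Independent of $Y$: readout error $1$, conditional entropy $\log2\approx0.69$ |
| Normalized VICReg | Readout error below $0.0011$ |
| SimCLR, $\tau=1/3$ | Conditional entropy below $0.28$ |

## 6. Conclusions

The agreement between FCL and normalized VICReg depends strongly on exact realizability. For dense networks in two-factor models, the worst-case cumulative suppression is governed by the ratio $\mathsf R(g)$, which has order $1/\lambda$ for FCL. For sparse networks without normalization, suppression can persist at every size.

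The distributions are worst-case constructions. The dense example uses rapidly oscillating factors and leaves depth unrestricted. The sparse example uses nearly coincident inputs and counts nonzero weights. Our results do not describe the path of stochastic gradient descent, and they do not contradict the empirical findings of Wu et al. (2026). Whether the same competition for capacity occurs on microscopy images remains open.

---

# Supplementary Material

## S1. The Cumulative Bound

*Proof of Theorem 4.1.* Write $\phi=\phi_j$. We first show that every $z\in\mathfrak Z_s$ satisfies

$$
\{g(\mu_j)-g(\nu)\}\,\mathcal E_\phi(z)\le J_{s+k}^\star-J_g(z). \tag{S1}
$$

This is immediate if $\phi\in\mathcal H(z)$. Otherwise $V=\mathcal H(z)+\mathbb R\phi$ has dimension $d+1$. Let $A$ be the compression of $\mathcal K$ to $V$, with eigenvalues $\alpha_1\ge\dots\ge\alpha_{d+1}$. Then $A\phi=\mu_j\phi$. Also $\alpha_{d+1}\le\nu$, because $V$ contains a nonzero vector orthogonal to $\phi_1,\dots,\phi_d$.

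By the cost assumption, the top $d$ eigenvectors of $A$ form an output in $\mathfrak Z_{s+k}$. Hence $\sum_{i\le d}g(\alpha_i)\le J_{s+k}^\star$.

Rotate $z$ so that $B_z$ is diagonal, and let $u\in V$ be a unit vector orthogonal to $\mathcal H(z)$. Then $\langle u,\phi\rangle^2=\mathcal E_\phi(z)$, and so

$$
\langle u,g(A)u\rangle\ge g(\alpha_{d+1})+\{g(\mu_j)-g(\alpha_{d+1})\}\mathcal E_\phi(z).
$$

Jensen's inequality gives $g(\langle z_i,Az_i\rangle)\le\langle z_i,g(A)z_i\rangle$. Summing, as in Peierls' trace inequality,

$$
J_g(z)\le\operatorname{tr}g(A)-\langle u,g(A)u\rangle
\le\sum_{i\le d}g(\alpha_i)-\{g(\mu_j)-g(\nu)\}\mathcal E_\phi(z).
$$

This proves (S1). It follows that $\{g(\mu_j)-g(\nu)\}b_s(\phi)\le J_{s+k}^\star-J_s^\star$. The sequence $J_s^\star$ is nondecreasing and at most $J^\star$, so telescoping gives the first inequality in (4).

For the second, put $\delta_i=\mu_i-\theta_i(z)\ge0$. Convexity of $g$ gives $g(\mu_i)-g\{\theta_i(z)\}\le\Delta_g(\delta_i)$. Concavity of $\Delta_g$ and (3) then give

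$$
J^\star-J_g(z)\le d\,\Delta_g\{L(z)/d\}.
$$

Take the infimum over $z\in\mathfrak Z_{s_0}$. ∎

## S2. Dense Networks

We use a band-limited input density so that a low-rank first layer misses most frequencies exactly. A related Fourier-support argument underlies the depth separation of Eldan and Shamir (2016).

### S2.1. Construction

For $1\le m\le n$, define $\rho_m$ by

$$
g(1-\rho_m)=g(1)-3(n-m)\Gamma. \tag{S2}
$$

Thus $q=\rho_1>\dots>\rho_n=0$. Put $p_j=\rho_{j-1}-\rho_j$ for $2\le j\le n$. These numbers sum to $q$, and convexity of $g$ gives $p_2\ge\dots\ge p_n$.

Partition the circle into arcs $I_+,I_-,I_2,\dots,I_n$, with uniform probabilities $(1-q)/2,(1-q)/2,p_2,\dots,p_n$. For $\xi$ in the $(n+1)$-dimensional torus, set

$$
D_1=\mathbf 1_{I_+}(\xi_1)-\mathbf 1_{I_-}(\xi_1),\qquad
D_j=\mathbf 1_{I_j}(\xi_1)\operatorname{sign}\cos\xi_j\quad(2\le j\le n),
$$

$$
D=\sum_{j=1}^nD_j,\qquad Y=\operatorname{sign}\cos\xi_{n+1}.
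$$

For uniform $\xi$, the variables $D$ and $Y$ are independent fair signs. The Fourier frequencies of $D_1$ are nonzero multiples of $\mathbf e_1$. For $j\ge2$, those of $D_j$ have the form $a\mathbf e_1+b\mathbf e_j$ with $b\ne0$. These frequency sets are disjoint. Moreover $\|D_1\|^2=1-q$ and $\|D_j\|^2=p_j$.

Choose three parameters, in this order.

1. Take $0<\zeta<\rho_{n-1}$ such that $g(1-\rho_r+\zeta)\le g(1-\rho_r)+\Gamma/2$ for $1\le r\le n-1$.
2. Take an integer $K\ge1$ such that $\sum_{\|\mathbf k\|_\infty>K}|\widehat D(\mathbf k)|^2\le\zeta$.
3. Take $\omega\ge2$ so large that every linearly independent set of integer vectors in $[-K,K]^{n+1}$ stays independent when each vector moves by at most $1/\omega$ in the maximum norm. There are only finitely many such sets.

Let $\beta$ be a nonzero smooth real even function supported in $[-1/2,1/2]$. Give $X=(t_1,\dots,t_n,y)$ independent coordinates with density proportional to $|\widehat\beta|^2$. This density is bounded, and its characteristic function vanishes outside $[-1,1]$. Consequently $\xi=\omega X\bmod2\pi$ is exactly uniform on the torus. Evaluating $D$ and $Y$ at this $\xi$ defines the model.

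### S2.2. Proof of Theorem 4.2

*Part (i).* The label depends on $y$ alone, so one further row of $M$ suffices to compute it. Let $\tilde D=2\cdot\mathbf 1_{I_+}(\xi_1)-1$. Then $P(\tilde D\ne D)=q/2$, and $(\tilde D,Y,\tilde DY)$ has width two. Proposition 5.1 gives $\epsilon_2^2\le4q$.

*A competitor that ignores the label.* The function $h=D_1+\dots+D_m$ depends only on $t_1,\dots,t_m$, and $\langle h,D\rangle=\|h\|^2=1-\rho_m$. Extend $h/\|h\|$ to a bounded normalized triple $z^\circ$ of functions of these coordinates. By (2), $\theta_1(z^\circ)\ge1-\rho_m$. Hence

$$
J_m^\star\ge g(1-\rho_m)+2g(0). \tag{S3}
$$

*Frequencies visible to the first layer.* Let $z=\psi(MX)$ be normalized, and let $E$ be the row space of $M$, so that $\dim E\le m$. Define

$$
\Lambda=\{\mathbf k\in\mathbb Z^{n+1}:\|\omega\mathbf k-v\|_\infty\le1\text{ for some }v\in E\}.
$$

If $\mathbf k\notin\Lambda$, then $\mathbb E\,e^{i(\omega\mathbf k-v)^\top X}=0$ for all $v\in E$. Uniqueness of Fourier transforms gives $\mathbb E(e^{i\mathbf k^\top\xi}\mid MX)=0$. Let $\Pi$ be the orthogonal projection of $L^2$ of the torus onto the frequencies in $\Lambda$. Every square-integrable function $F$ of $\xi$ then satisfies

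$$
\mathbb E(F\mid MX)=\mathbb E(\Pi F\mid MX). \tag{S4}
$$

Put $\kappa=\|\Pi D\|^2$ and $R=\mathbb E(\Phi z^\top)$. The functions $D$, $Y$ and $DY$ have disjoint frequency sets. For $a\in\mathbb R^3$, Bessel's inequality and (S4) therefore give

$$
a^\top RR^\top a\le\|\mathbb E(a^\top\Phi\mid MX)\|^2\le\|\Pi(a^\top\Phi)\|^2\le\kappa a_1^2+a_2^2+a_3^2 .
$$

With $C=\operatorname{diag}(1,\sqrt\mu,\sqrt\mu)$, equation (2) gives $B_z=R^\top C^2R$. This matrix has the same eigenvalues as $CRR^\top C\preceq\operatorname{diag}(\kappa,\mu,\mu)$. Thus

$$
J_g(z)\le g(\kappa)+2g(\mu). \tag{S5}
$$

*Dependence on the label uses a whole dimension.* Suppose $MX$ is not independent of $Y$. Since $Y$ is a fair sign, $\mathbb E(Y\mid MX)\ne0$. By (S4), $\Lambda$ contains $l\mathbf e_{n+1}$ for some integer $l\ne0$. Dividing the corresponding $v\in E$ by $l$ shows that $\mathbf e_{n+1}\in\Lambda$.

Every member of $\Lambda$ lies within $1/\omega$ of $E$. By the choice of $\omega$, the set $\Lambda\cap[-K,K]^{n+1}$ has rank at most $m$. Let $V$ be the span of those members of this set whose last coordinate is zero. Since the set also contains $\mathbf e_{n+1}$, we have $\dim V\le m-1$.

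We bound the Fourier mass of $D$ on $V$ in two cases.

- If $\mathbf e_1\notin V$, then $V$ contains no frequency of $D_1$. The mass is at most $q\le1-q\le1-\rho_{m-1}$.
- If $\mathbf e_1\in V$, then $V$ contains a frequency of $D_j$, $j\ge2$, only when $\mathbf e_j\in V$. At most $m-2$ indices qualify. The mass is at most $1-q+p_2+\dots+p_{m-1}=1-\rho_{m-1}$.

In both cases $\kappa\le1-\rho_{m-1}+\zeta$. By (S5), (S2) and (S3),

$$
J_g(z)\le g(1-\rho_{m-1})+\frac\Gamma2+2g(\mu)
=g(1-\rho_m)+2g(0)-\frac\Gamma2\le J_m^\star-\frac\Gamma2 .
$$

This proves (ii).

*Part (iii).* By (ii), $b_m(Y)=1$ for $2\le m\le n$. The middle inequality is Theorem 4.1. By (S2) and (S3), $J^\star-J_2^\star\le3(n-2)\Gamma+2\Gamma<3(n-1)\Gamma$.

*Fully connected ReLU networks.* These form a subclass of the dense family, so only (S3) needs checking. Kim et al. (2024, Theorem 1) prove that ReLU networks of width $\max\{a,b,2\}$ and arbitrary depth are dense in $L^2([0,1]^a,\mathbb R^b)$. For $m\ge3$, width-$m$ networks therefore approximate $z^\circ$ in $L^2$ on any cube in the variables $t_1,\dots,t_m$.

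Two further layers of width three clip the outputs to a fixed box containing the range of $z^\circ$. Because the input density is bounded, enlarging the cube gives convergence to $z^\circ$ in $L^2(P_X)$. Centering, whitening and $J_g$ are continuous at $z^\circ$. Hence (S3) holds for the subclass. ∎

### S2.3. Proof of Corollary 4.3

Direct calculation gives the stated value of $\Gamma$ and

$$
\Delta_{g_\lambda}(x)=\frac{(1+\lambda)x}{\lambda(2\lambda+x)}.
$$

For $\lambda\le1$, it follows that

$$
3\Delta_{g_\lambda}(\epsilon^2/3)\le6\Gamma\mathsf N,
\qquad
\Delta_{g_\lambda}(\epsilon^2/4)\ge\frac{\epsilon^2}{\lambda(8\lambda+\epsilon^2)}\ge\frac{\Gamma\mathsf N}9 .
$$

The first inequality and Theorem 4.1 give the upper bound. The lower bound is trivial if $\mathsf N<27$. Otherwise take $n-1=\lfloor\mathsf N/27\rfloor$. The second inequality shows that Theorem 4.2 applies with $q\le\epsilon^2/4$, which gives the lower bound. For the last assertion, take $\epsilon^2=27\Gamma\lambda^2$, so that $\mathsf N=27$ and $n=2$. ∎

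## S3. Sparse ReLU Networks

### S3.1. Inputs That Small Networks Cannot Separate

The following lemma is a variant of the parameter-counting bound of Sontag (1997). Siegel (2023) gives a quantitative form of that bound. We prove the version needed here.

**Lemma S3.1.** *Fix positive integers $s,N$ and an open interval $I$. There are disjoint intervals $[x_i,x_i+\delta]\subset I$, $1\le i\le N$, with the following property. No affine readout $F$ of a one-input ReLU network of size at most $s$ satisfies $F(x_i)>0>F(x_i+\delta)$ for more than $3s+1$ indices.*

*Proof.* Units with no incoming weight can be absorbed into biases, leaving at most $s$ units. Thus $F$ is specified by one of finitely many graphs and at most $P=3s+1$ real parameters. For a given graph and set of active units, $F(x)=\alpha x+\beta$, where $\alpha$ and $\beta$ are polynomials in the parameters.

Suppose $F(x)>0>F(x+\delta)$. The first zero of $F$ in this interval is the right endpoint of a piece with constant active set and negative slope. It therefore equals $-\beta/\alpha$ for one of finitely many rational functions of the parameters.

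Any $P+1$ rational functions of $P$ variables satisfy a nonzero polynomial relation. Multiply these relations over all ordered $(P+1)$-tuples from our finite list, allowing repetitions. The product $Q$ is a nonzero polynomial that vanishes on every $(P+1)$-tuple of such zeros of a single readout.

Choose distinct $x_1,\dots,x_N\in I$ so that $Q$ is nonzero on every $(P+1)$-tuple of distinct $x_i$. Almost every choice works. For small $\delta$, the intervals are disjoint subsets of $I$, and $Q$ is nonzero on each corresponding product of intervals. No readout can then have the stated sign change in $P+1$ of them. ∎

### S3.2. Construction

Put $c^2=(1-\mu)/8$ with $c>0$. For each $\ell\ge3$, apply Lemma S3.1 with

$$
N=2^\ell,\qquad s=s_\ell=\lfloor(2^\ell-2)/6\rfloor,\qquad I=(2^{-\ell},2^{-\ell+1}).
$$

Give each endpoint probability $c^24^{-\ell}\ell^{-4}$. Set $D=1$ at left endpoints and $D=-1$ at right endpoints. Let $\mathcal A$ be the set of all left endpoints, and write $p(x)=P(t=x)$. The total mass $q$ of all endpoints and the masses in $\mathcal A$ satisfy

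$$
q=2c^2\sum_{\ell\ge3}2^{-\ell}\ell^{-4}\le\frac{c^2}{162}\le\frac{1-\mu}{1000},
\qquad
\sum_{x\in\mathcal A}\sqrt{p(x)}=c\sum_{\ell\ge3}\ell^{-2}\le\frac c2. \tag{S6}
$$

Place mass $(1-q)/2$ at $t=-2$ with $D=1$, and the same mass at $t=-1$ with $D=-1$. Finally, let $y$ be uniform on $\{0,1\}^4$ and set $Y=(-1)^{y_1+y_2+y_3+y_4}$.

On the support, $h_0(t)=(-t-1)_+$ is the indicator of $t=-2$. Put $\tilde D=2h_0-1$. Then $D-\tilde D=2\cdot\mathbf 1_{\mathcal A}$ and $P(\tilde D\ne D)=q/2$.

Let $e_s$ be the infimum of $\mathcal E_D(f)$ over encoders of size at most $s$ that read only $t$. For $s\ge1$,

$$
\frac{c^2}{32\,s\log_2^4(16s)}\le e_s\le2q\le1-\mu. \tag{S7}
$$

The upper bound uses $\tilde D$. For the lower bound, take the least $\ell$ with $2^\ell\ge6s+2$. Then $\ell\ge3$, $s\le s_\ell$ and $2^\ell\le16s$. For any readout $F$, at least $2^\ell-(3s_\ell+1)\ge2^{\ell-1}$ pairs in this block contain a point where $|D-F|\ge1$. These points contribute at least $c^22^{-\ell-1}\ell^{-4}$ to the error.

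### S3.3. The Exchange Argument

The first lemma adapts the greedy approximation step of Jones (1992) and Barron (1993). That step raises the reciprocal of the squared error by a constant, and the Fisher score rewards this reciprocal.

**Lemma S3.2 (Adding four weights).** *Every encoder $f$ of size at most $s$ that reads only $t$ extends to such an encoder $f'$ of size at most $s+4$, with $\dim\mathcal H(f')\ge3$ and*

$$
1/\mathcal E_D(f')\ge1/\mathcal E_D(f)+c^{-2}.
$$

*Proof.* Add $h_0$, using one weight. Let $r$ be the residual of the best affine prediction of $D$, and put $e'=\|r\|^2\le\mathcal E_D(f)$. Since $r$ is orthogonal to $\tilde D$, (S6) gives

$$
e'=\langle r,D-\tilde D\rangle=2\sum_{x\in\mathcal A}p(x)r(x)\le c\max_{x\in\mathcal A}\sqrt{p(x)}\,|r(x)|.
$$

The maximum is attained because $\sum_xp(x)r(x)^2<\infty$. Let $x$ attain it. This point is isolated in the support, so for small $a>0$ its indicator equals

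$$
a^{-1}\{(t-x+a)_+-2(t-x)_++(t-x-a)_+\}.
$$

Add these three units, using three weights. Correcting the prediction at $x$ shows that the new error $e''$ satisfies $e'-e''\ge p(x)r(x)^2\ge(e')^2/c^2$. By (S7), $e''>0$. Hence

$$
\frac1{e''}-\frac1{e'}\ge\frac{e'-e''}{(e')^2}\ge c^{-2}.
$$

The functions $h_0$, $\mathbf 1_{\{x\}}$ and $(t-x)_+$ are nonzero, have disjoint supports, and vanish at $t=-1$. They are therefore linearly independent modulo constants. ∎

The second lemma fixes some inputs in order to delete their weights, as in gate-elimination arguments for circuits.

**Lemma S3.3 (Removing four weights).** *Let $f$ have size at most $s$, where $s\ge5$, and let $h\in\mathcal H(f)$. Then $\langle h,\mathcal Kh\rangle\le(1-e_s)\|h\|^2$. If $f(X)$ is not independent of $Y$, the same bound holds with $e_{s-4}$ in place of $e_s$.*

*Proof.* Fixing $y$ absorbs all weights leaving $y_1,\dots,y_4$ into biases. The resulting network reads only $t$ and has size at most $s'=s$. Any three of the bits, together with $t$, are independent of $Y$. Thus an encoder that depends on $Y$ has a nonzero weight leaving each bit, and in that case we may take $s'=s-4$.

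Let $m_y$ and $v_y$ be the mean and variance of $h(t,y)$ over $t$, and put $a_y=\mathbb E_t\{h(t,y)D(t)\}$. The definition of $e_{s'}$ gives $a_y^2\le(1-e_{s'})v_y$. By (2) and Bessel's inequality,

$$
\begin{aligned}
\langle h,\mathcal Kh\rangle
&=(\mathbb Ea_y)^2+\mu\{\mathbb E(a_yY)\}^2+\mu\{\mathbb E(m_yY)\}^2\\
&\le\mathbb Ea_y^2+\mu\,\mathbb Em_y^2
\le(1-e_{s'})(\mathbb Ev_y+\mathbb Em_y^2).
\end{aligned}
$$

The last step uses $\mu\le1-e_{s'}$ from (S7). Finally, $\mathbb Ev_y+\mathbb Em_y^2=\|h\|^2$. ∎

### S3.4. Proof of Theorem 4.4

*Part (i).* The unit $u=(y_1+y_2+y_3+y_4)_+$ and the units $(u-j)_+$, $1\le j\le3$, use seven weights. With constants they span all functions of $u$, including $Y$.

Likewise, $h_0$, the unit $v=(y_1+y_2+y_3+y_4+5h_0)_+$ and the units $(v-j)_+$, $1\le j\le8$, use fourteen weights. With constants they span all functions of $v$, including $\tilde D$, $Y$ and $\tilde DY$. Proposition 5.1 gives $\epsilon_{14}^2\le4q\le(1-\mu)/250$. Since the support is bounded, ReLU networks are dense in $L^2(P_X)$, so $\epsilon_s\to0$.

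*Part (ii).* The calculation in this paragraph also allows $\lambda=0$, because Lemma S3.3 keeps all eigenvalues below one. Put $w=1/e_{s-4}$ and

$$
G_\lambda(x)=g_\lambda(1-1/x)=\frac{2x-1}{2\lambda x+1}.
$$

Apply Lemma S3.2 to encoders of size at most $s-4$ whose errors approach $e_{s-4}$. In each extension, take the normalized projection of $D$ as the first output coordinate and complete it to a normalized triple. This gives

$$
J_s^\star\ge G_\lambda(w+c^{-2})+2g_\lambda(0). \tag{S8}
$$

If an encoder of size at most $s$ depends on $Y$, then Lemma S3.3 and (3) bound the score of each of its normalized outputs by

$$
G_\lambda(w)+2g_\lambda(\mu). \tag{S9}
$$

By (S7), $w+c^{-2}\le264\,s\log_2^4(16s)/(1-\mu)$. The hypothesis on $s$ therefore gives $2\lambda(w+c^{-2})\le1$, and

$$
G_\lambda(w+c^{-2})-G_\lambda(w)
=\frac{2(1+\lambda)c^{-2}}{(2\lambda w+1)\{2\lambda(w+c^{-2})+1\}}
\ge\frac1{2c^2}=\frac4{1-\mu}.
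$$

Since $2\{g_\lambda(\mu)-g_\lambda(0)\}\le4\mu/(1-\mu)$, the right side of (S8) exceeds (S9) by at least $4$. This proves (ii). When $\lambda=0$, the same gap holds for every $s\ge5$.

*Part (iii).* Fix $\lambda>0$. Write a nonzero centered output as $z=Az^\circ$, where $z^\circ$ is normalized, has dimension $r\le3$, and has the same span as $z$. By Lemma S3.3, $H=W_{z^\circ}/2$ is positive definite. The inequality $A^\top(AHA^\top+\lambda I)^{-1}A\preceq H^{-1}$ gives

$$
J_\lambda(z)\le\operatorname{tr}\{H^{-1}(B_{z^\circ}+H)\}=\sum_{i\le r}g_0\{\theta_i(z^\circ)\}.
$$

Because $g_0>0$, this is at most $g_0(1-e_s)+2g_0(\mu)<\infty$. If the encoder depends on $Y$, it is at most the value of (S9) at $\lambda=0$. The zero output also satisfies these bounds.

Conversely, for a normalized triple $z^\circ$ we have $J_\lambda(az^\circ)=J_{\lambda/a^2}(z^\circ)\to J_0(z^\circ)$ as $a\to\infty$. The unnormalized supremum is therefore at least the right side of (S8) at $\lambda=0$. The gap of $4$ established above completes the proof. ∎

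## S4. VICReg and SimCLR

*Proof of Proposition 5.1.* Put $v=(\tilde D,Y,\tilde DY)^\top$. Then $\mathbb E\|v-\Phi\|^2=8P(\tilde D\ne D)\le4q$. The sign $\tilde D$ is nonconstant and independent of $Y$, so $v$ has nonsingular covariance. Centering and whitening it gives an output with $L\le4q$. Hence $\epsilon_s^2\le4q$.

(a) By (3), that output has $\operatorname{tr}B\ge1+2\mu-4q$. A second use of (3) gives $\mu L(z)\le1+2\mu-\operatorname{tr}B_z\le4q+\eta$.

(b) We use the standard information bound for contrastive losses (see Poole et al., 2019). The Donsker–Varadhan inequality, applied conditionally on $u(X)$, gives $-\mathcal L_\tau(u)\le I\{u(X);u(X')\}$. Given the signs $(D,Y)$ of the first view, $X$ and $X'$ are independent. By data processing,

$$
-\mathcal L_\tau(u)\le I\{u(X);(D,Y)\}\le\log4-H\{Y\mid u(X)\}. \tag{S10}
$$

Now take $u^\circ=v/\sqrt3$. Its four values are unit vectors with pairwise inner products $-1/3$. Two views of one source receive different values with probability at most $(1-\mu)/2+q$. Since $|\mathbb E\tilde D|\le q$, independent views receive the same value with probability at most $(1+q^2)/4$.

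Subtracting one from every inner product leaves the loss unchanged. Jensen's inequality then gives

$$
\mathcal L_\tau(u^\circ)\le\frac4{3\tau}\Big(\frac{1-\mu}2+q\Big)+\log\Big(\frac{1+q^2}4+e^{-4/(3\tau)}\Big).
$$

Combine this with (S10) and $\mathcal L_\tau(u)\le\mathcal L_\tau(u^\circ)+\eta$. ∎
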